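# The Exact Power of Local Optimality in Non-monotone DR-submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary point of a non-negative DR-submodular function can be arbitrarily bad. Under a down-closed convex constraint, it becomes a 0.309-approximation once every coordinate is capped at $(3-\sqrt5)/2$ (Chekuri et al., 2014; Chen et al., 2023). We ask whether another reduced feasible domain, or any other local optimality condition, does better. Our first contribution is that none does: the best ratio is exactly $(\sqrt5-1)/4\approx0.309$, already under a cardinality constraint. The bound covers regularizers, barriers, reparametrizations and optimality conditions of every order. Our second contribution is the exact answer in the two other standard settings. Without constraints it is $2/(3\sqrt3)\approx0.3849$, attained by the stationary points in the asymmetric box $[1/3,1/\sqrt3]^n$. For convex sets containing the origin it is $3-2\sqrt2\approx0.1716$, attained by shrinking the set by the factor $\sqrt2-1$. In all three settings, first-order stationarity in a suitable convex subset is therefore optimal among all local conditions.

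## 1 Introduction

A set function is submodular if the marginal value of an element does not increase as the set grows. DR-submodular functions are the continuous counterpart: their partial derivatives do not increase as the point grows. They include multilinear extensions of submodular set functions and quadratics with entrywise non-positive Hessians.

The approximability of non-monotone DR-submodular maximization is now well understood. The optimal ratio is $1/2$ on the cube (Feige et al., 2011; Niazadeh et al., 2020) and $1/4$ on convex sets containing the origin (Du et al., 2022; Mualem and Feldman, 2023). For down-closed sets, the main steps are due to Feldman et al. (2011) and Bian et al. (2017) ($1/e$), Buchbinder and Feldman (2019) and Chen et al. (2023) ($0.385$), Buchbinder and Feldman (2024) ($0.401$), Aggarwal and Lu (2026) ($4/9$), and Aggarwal and Du (2026) ($2\sqrt3-3$). Chen et al. (2026) characterized the optimal ratio, which lies between $0.464$ and $0.471$.

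These algorithms combine information from distant points. A general-purpose solver only promises a stationary point. For monotone objectives, such a point is a $1/2$-approximation (Hassani et al., 2017). For non-monotone objectives, Chen et al. (2023) showed that it can be arbitrarily bad, and observed that the bad points lie near the boundary. They also proved that the stationary points in $\mathcal P\cap[0,\frac{3-\sqrt5}{2}]^n$ are $0.309$-approximations for every down-closed $\mathcal P$, extending results of Vondrák (2013) and Chekuri et al. (2014) on multilinear extensions. On their test instances the ratio stays above $0.38$, and they left its exact value open.

Capping the coordinates is only one way to remove bad stationary points. This raises two questions.

- What is the best way to reduce the feasible domain, and what ratio does it give?
- Can a regularizer, a change of variables, or a stronger notion of local optimality beat the best reduced domain?

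We answer both for the problem
$$\mathrm{OPT}(F)=\max_{x\in\mathcal P}F(x),\tag{1}$$
where $\mathcal P\subseteq[0,1]^n$ is compact and convex, and $F$ is non-negative and DR-submodular on $[0,1]^n$.

**Contribution.** A *local condition* is any test that accepts or rejects a feasible point by inspecting $F$ near that point, and that accepts at least one point for each $F$. It may depend on $\mathcal P$ arbitrarily and need not be computable. We prove that the best ratios a local condition can guarantee on cubes, on down-closed sets, and on convex sets containing the origin are, respectively,
$$\rho_1=\frac{2}{3\sqrt3},\qquad \rho_2=\frac{\sqrt5-1}{4},\qquad \rho_3=3-2\sqrt2 .$$
The upper bounds hold up to $\varepsilon$ even if the test sees $F$ on a whole $\ell_1$-ball of radius $\Omega_\varepsilon(n)$ (Theorem 12). Each bound is attained by stationarity in a reduced domain (Theorems 14–16). The guarantee $\rho_2$ is the known result quoted above. To our knowledge, the other two guarantees and all three upper bounds are new.

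We also show that the exact ratio of the stationary points in $\mathcal P\cap[0,m]^n$ is
$$\min\Big\{\frac{m(1-m)}{1-m+m^2},\ \frac{1-m}{2}\Big\}$$
for every $m\in(0,1)$. This settles the question of Chen et al. (2023).

*Table 1: Summary of ratios for non-monotone DR-submodular maximization*

| Constraint | Stationary points, earlier work | Best local condition, **this work** | Optimal reduced domain | Best polynomial-query algorithm |
|---|---|---|---|---|
| Cube | $\ge0.309$ | exactly $\rho_1\approx0.3849$ | $[1/3,1/\sqrt3]^n$ | $1/2$ |
| Down-closed | $\ge0.309$ | exactly $\rho_2\approx0.3090$ | $\mathcal P\cap[0,\frac{3-\sqrt5}2]^n$ | in $[0.464,0.471]$ |
| Contains $\mathbf 0$ | none known to us | exactly $\rho_3\approx0.1716$ | $(\sqrt2-1)\mathcal P$ | $1/4$ |

The closest earlier work on the cube is the smooth local search of Feige et al. (2011), which works in $[1/3,2/3]^n$, and its annealed version (Oveis Gharan and Vondrák, 2011). Their ratios, $2/5$ and $0.41$, use the complement of the local optimum as a second candidate, so they are not local guarantees. Our upper bounds borrow from the symmetry-gap method (Vondrák, 2013) the idea of hiding special coordinates among indistinguishable ones. The difference is that we choose these coordinates after the accepted point is known. Aggarwal and Du (2026, Theorem 3.4) prove a barrier of another kind, at $2\sqrt3-3$, for comparisons that may use non-local information.

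**Applications.** The upper bounds apply to each of the following ways of designing a landscape without bad local optima.

- *Reduced domains:* local maxima of $F$ in any non-empty compact $\mathcal Q\subseteq\mathcal P$, and stationary points of any order when $\mathcal Q$ is convex.
- *Regularizers, barriers and reparametrizations:* the points $h(\vartheta)$, where $\vartheta$ is a local maximizer of $F(h(\vartheta))-\Omega(\vartheta)$. Here $h$ is any continuous map from a parameter space into $\mathcal P$, and $\Omega$ is any penalty for which a maximizer always exists.
- *Local search with large moves:* points that cannot be improved by changing at most $o(n)$ coordinates.

In each case $\mathcal Q$, $h$ and $\Omega$ may depend on $\mathcal P$, but not on $F$.

**Organization.** Section 2 gives the definitions. Section 3 proves the upper bounds. Section 4 proves the matching guarantees and derives a gradient algorithm. Section 5 concludes.

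## 2 Preliminary

Vector inequalities, the maximum $\vee$, the minimum $\wedge$ and the positive part $(\cdot)_+$ are coordinatewise.

**Definition 1.** A $C^1$ function $F$ on $[0,1]^n$ is *DR-submodular* if $\nabla F(x)\ge\nabla F(y)$ whenever $x\le y$. We write $\mathcal F_n$ for the class of non-negative such functions.

We call $F$ *smooth* if it is the restriction of a $C^\infty$ function on $\mathbb R^n$. A smooth function is DR-submodular exactly when all entries of its Hessian are non-positive on the cube. By the chain rule, this sign condition is preserved when non-decreasing affine functions are substituted for the variables. We denote the tangent plane of $F$ at $x$ by
$$T_xF(y)=F(x)+\langle\nabla F(x),y-x\rangle .$$
The next facts are standard (see, e.g., Bian et al., 2017).

**Lemma 2.** *Let $F\in\mathcal F_n$, and assume that all points below lie in the cube.*

1. *If $x\le y$ and $d\ge\mathbf 0$, then $F(y+d)-F(y)\le F(x+d)-F(x)$.*
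2. *$F$ is concave along non-negative directions. Hence $F(y)\le T_xF(y)$ if $y\ge x$ or $y\le x$, and for all $x,y$,*
$$F(x\vee y)+F(x\wedge y)\le2F(x)+\langle\nabla F(x),y-x\rangle.\tag{2}$$
3. *Let $d\ge\mathbf 0$ or $d\le\mathbf 0$, and let $\tau>0$ be such that $x-\tau d$ lies in the cube. Then $F(x+d)-F(x)\le F(x)/\tau$.*

**Proof.** Part 1 and the concavity follow from the monotonicity of $\nabla F$. Inequality (2) is the sum of the tangent bounds at $x\vee y$ and $x\wedge y$. For part 3, concavity gives $F(x+d)-F(x)\le(F(x)-F(x-\tau d))/\tau$, and $F\ge0$. ∎

**Definition 3.** Let $\mathcal Q\subseteq\mathcal P$ be compact and convex. A point $x\in\mathcal Q$ is *stationary in $\mathcal Q$* if $\langle\nabla F(x),y-x\rangle\le0$ for all $y\in\mathcal Q$.

We always compare $F(x)$ with the optimum over the original set $\mathcal P$.

**Definition 4.** A *condition* for $\mathcal P$ assigns to each smooth $F\in\mathcal F_n$ a non-empty set $S(F)\subseteq\mathcal P$ of accepted points. Its *ratio* is the largest $\alpha$ such that $F(x)\ge\alpha\,\mathrm{OPT}(F)$ for all such $F$ and all $x\in S(F)$. The condition is *local* if
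$$x\in S(F)\iff x\in S(G)$$
whenever $F$ and $G$ coincide on a neighborhood of $x$ in the cube. It has *radius $r$* if this equivalence holds whenever $F$ and $G$ coincide on $\{y\in[0,1]^n:\|y-x\|_1<r\}$.

A local condition has radius $r$ for every $r>0$, so upper bounds for a positive radius are the stronger statements. Stationarity in a non-empty $\mathcal Q$ is a local condition, since a maximizer of $F$ in $\mathcal Q$ is always accepted.

## 3 Negative Results for Local Conditions

In each setting we fix one objective $B$, which we call a decoy. A condition must accept some point $x$ for $B$. Whatever $x$ is, we then alter $B$ away from $x$ so that the optimum becomes large.

### 3.1 From Tangent Planes to Neighborhoods

We first show that it suffices to match $B$ to first order. The proof uses a cutoff and a convex correction, like the smoothing step in symmetry-gap arguments (Vondrák, 2013; see also Chen et al., 2026).

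**Lemma 5.** *Let $B$ and $G$ be smooth and DR-submodular, and let $x\in[0,1]^n$. If $T_xG<T_xB$ on $[0,1]^n$, then there is a smooth DR-submodular $F\ge G$ that coincides with $B$ near $x$.*

**Proof.** The affine function $A=T_xB-T_xG$ has a positive minimum on the cube. The function $D=B-G-A$ satisfies $D(x)=0$ and $\nabla D(x)=\mathbf 0$. Put
$$v_j=\mathbf 1+e_j,\qquad w_j(y)=\langle v_j,y-x\rangle,\qquad W(y)=\max_{j\in[n]}|w_j(y)| .$$
The vectors $v_j$ are linearly independent, so $W(y)$ is a norm of $y-x$.

Fix a smooth $\xi:\mathbb R\to[0,1]$ that equals $1$ on $[-2,2]$ and $0$ outside $(-3,3)$. Fix also a smooth even $\sigma$ with $0\le\sigma''\le1$ such that $\sigma=0$ on $[-1,1]$, $\sigma''=1$ on $[2,3]$, and $\sigma''=0$ on $[4,\infty)$. Then $0\le\sigma(t)\le3|t|$. For $\tau\in(0,1)$, define
$$D_\tau=D\prod_j\xi(w_j/\tau),\qquad \Sigma_\tau=\tau^2\sum_j\sigma(w_j/\tau).$$
On $\{W\le3\tau\}$ we have $D=O(\tau^2)$, $\nabla D=O(\tau)$ and $\nabla^2D=O(1)$. The first and second derivatives of the cutoff are $O(1/\tau)$ and $O(1/\tau^2)$. Hence there is a constant $C$, independent of $\tau$, such that $|D_\tau|\le C\tau^2$ and all entries of $\nabla^2D_\tau$ are at most $C$. Let
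$$F=G+A+D_\tau-C\,\Sigma_\tau .$$

The matrix $\nabla^2\Sigma_\tau=\sum_j\sigma''(w_j/\tau)v_jv_j^{\mathsf T}$ has non-negative entries, and all of them are at least $1$ where $2\tau\le W\le3\tau$. In that region, therefore, $\nabla^2F\le\nabla^2G\le0$ entrywise. Where $W<2\tau$ we have $F=B-C\Sigma_\tau$, and where $W>3\tau$ we have $F=G+A-C\Sigma_\tau$. So $F$ is DR-submodular.

Finally, $F=B$ where $W<\tau$. Since $0\le\Sigma_\tau\le3n(n+1)\tau$ on the cube, we have $F\ge G$ for small $\tau$. ∎

**Definition 6.** Let $\rho,\delta>0$. A smooth $B\in\mathcal F_n$ with $\mathrm{OPT}(B)\ge1$ is a *$(\rho,\delta)$-decoy* for $\mathcal P$ if for every $x\in\mathcal P$ there is a smooth $G\in\mathcal F_n$ with
$$T_xG\le T_xB+\delta\ \text{ on }[0,1]^n,\qquad B(x)\le\rho\,\mathrm{OPT}(G)+\delta .$$

For an integer $M\ge1$, let $\pi:[0,1]^{nM}\to[0,1]^n$ take the averages of $n$ disjoint blocks of $M$ coordinates. Write $\mathcal P^{(M)}=\pi^{-1}(\mathcal P)$.

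**Lemma 7.** *If $\mathcal P$ has a $(\rho,\delta)$-decoy, then there is $r>0$ such that, for every $M\ge1$, every condition of radius $rM$ for $\mathcal P^{(M)}$ has ratio at most $\rho+4\delta$.*

**Proof.** Let $B'=B+2\delta$. For $x\in\mathcal P$, take $G$ from Definition 6. If $\mathrm{OPT}(G)\ge1$, let $F_x$ be the function that Lemma 5 gives for $B'$ and $G$. Otherwise let $F_x=B'$. In both cases $F_x\in\mathcal F_n$ is smooth, coincides with $B'$ near $x$, and has $\mathrm{OPT}(F_x)\ge\max\{1,\mathrm{OPT}(G)\}$. Thus $B'(x)\le(\rho+3\delta)\mathrm{OPT}(F_x)$.

Choose $r_x>0$ such that
$$F_x=B'<(\rho+4\delta)\,\mathrm{OPT}(F_x)\tag{3}$$
on the $\ell_1$-ball of radius $2r_x$ about $x$. Finitely many of the open balls of radius $r_x$ cover $\mathcal P$. Let $r$ be the smallest of their radii.

Now let $S$ have radius $rM$, and pick $y\in S(B'\circ\pi)$. Let $x$ be the center of a covering ball that contains $\pi(y)$. Since $\|\pi(y')-\pi(y)\|_1\le\|y'-y\|_1/M$, the functions $F_x\circ\pi$ and $B'\circ\pi$ coincide on the ball of radius $rM$ about $y$. Hence $y\in S(F_x\circ\pi)$. The optimum of $F_x\circ\pi$ over $\mathcal P^{(M)}$ is $\mathrm{OPT}(F_x)$, so (3) gives the claim. ∎

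In the rest of this section, $N\ge2$ is an integer.

### 3.2 A Decoy for the Cube

**Lemma 8.** *The cube $[0,1]^{2N}$ has a $\big(\rho_1(1-\frac1N)^{-2},\frac1N\big)$-decoy.*

**Proof.** Let $a(y)$ and $k(y)$ be the averages of the first $N$ and the last $N$ coordinates. Put
$$u_0=\tfrac1{\sqrt3},\qquad\eta=\tfrac94(1-u_0)<1,\qquad\phi(t)=te^{\eta(1-t)},\qquad B=\phi(a)\,\phi(1-k).$$
Since $\eta<1$, the function $\phi$ is non-negative, increasing and concave on $[0,1]$. So $B\in\mathcal F_{2N}$ and $\mathrm{OPT}(B)=1$.

Fix $x$, and let $u=a(x)$ and $v=1-k(x)$. The map $(y',y'')\mapsto(\mathbf 1-y'',\mathbf 1-y')$ on the two blocks preserves $B$ and the class $\mathcal F_{2N}$, and it exchanges $u$ and $v$. We may therefore assume $u\le v$.

Choose $i$ in the first block with $x_i\ge u$, and $j$ in the second block with $1-x_j\ge v$. There are $\beta,\gamma\in[0,1]$ such that
$$b(y)=1-\beta(1-y_j),\qquad c(y)=\gamma y_i$$
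satisfy $b(x)=1-v$ and $c(x)=u$. Both are non-decreasing affine functions with values in $[0,1]$.

If $u=0$, then $B(x)=0$ and we take $G=B$. If $u=1$, then $v=1$ and we take $G=B+3b(1-c)$. This function has $T_xG=T_xB$ and $\mathrm{OPT}(G)\ge3>1/\rho_1$.

Now let $0<u<1$. With $E=e^{\eta(2-u-v)}$, define
$$Z(a,b,c)=\frac{v-u}{1-u}\,a(1-c)+u\,c(1-b)+\frac{u^2}{1-u}\,b(1-c),$$
$$\Gamma(a,k,b,c)=E\big[(1-\eta v)\,a(1-k)+\eta v\,Z(a,b,c)\big].$$
All the weights are non-negative, so $G(y)=\Gamma(a(y),k(y),b(y),c(y))$ belongs to $\mathcal F_{2N}$.

At $(a,b,c)=(u,1-v,u)$ we have
$$Z=uv,\quad\partial_aZ=v-u,\quad\partial_bZ=0,\quad\partial_cZ=uv-\frac{u(v-u)+u^2(1-v)}{1-u}=0 .$$
Consequently, at $(a,k,b,c)=(u,1-v,1-v,u)$,
$$\Gamma=Euv,\quad\partial_a\Gamma=Ev(1-\eta u),\quad\partial_k\Gamma=-Eu(1-\eta v),\quad\partial_b\Gamma=\partial_c\Gamma=0 .$$
These are also the value and the partial derivatives of $\phi(a)\phi(1-k)$ there. Hence $T_xG=T_xB$.

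Let $o$ be the indicator vector of the first block with $i$ removed and $j$ added. Then $a(o)=1-k(o)=1-\frac1N$, $b(o)=1$ and $c(o)=0$. Therefore
$$\mathrm{OPT}(G)\ge(1-\tfrac1N)^2\,\Gamma(1,0,1,0).$$
It remains to prove $\Gamma(1,0,1,0)\ge B(x)/\rho_1$. By the AM–GM inequality,
$$u\,\frac{\Gamma(1,0,1,0)}{B(x)}=\frac1v+\frac{\eta v}{1-u}-\eta(1+u)\ \ge\ 2\sqrt{\frac{\eta}{1-u}}-\eta(1+u).$$
The function $2\sqrt{\eta/(1-u)}$ is convex in $u$. At $u_0$ it has value $3$ and slope $\frac94(1+u_0)$. So the right-hand side is at least
$$3+\tfrac94(1+u_0)(u-u_0)-\tfrac94(1-u_0)(1+u)=\tfrac92u_0u=\frac{u}{\rho_1},$$
where we used $u_0^2=1/3$. ∎

### 3.3 Decoys for Down-closed and General Convex Sets

In the two constrained settings the decoy is linear, and both use the following construction.

**Lemma 9.** *Let $\omega,\kappa\in[0,1]$. Let $a,b,c,t$ be non-decreasing affine functions on the cube, with $0\le a,b,c\le1$ and $t\ge0$. Suppose that $m=a(x)$, $s=t(x)\le1$ and $\mu=c(x)\le\frac34$. Define*
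$$B=\omega a+\kappa(t+b),\qquad R=\frac{\omega m\mu+\kappa(1+s)}{1-\mu},$$
$$G=\omega a(1-bc)+\kappa t(1-b)+R\,b(1-c).$$
*Then $G\in\mathcal F_n$, and $T_xG\le T_xB+15\,b(x)$ on the cube.*

**Proof.** As a function of $(a,b,c,t)$ in the stated ranges, $G$ is non-negative and has non-positive second partial derivatives. So $G\in\mathcal F_n$.

We have $G-B=bH$, where $H=R(1-c)-\omega ac-\kappa(1+t)$. The choice of $R$ gives $H(x)=0$, so $T_xG-T_xB=b(x)\,T_xH$. Finally,
$$T_xH=-(R+\omega m)(c-\mu)-\omega\mu(a-m)-\kappa(t-s)\le R+3\le15,$$
because $a,c,t\ge0$ and $R\le12$. ∎

**Lemma 10.** *The polytope $\mathcal P=\{y\in[0,1]^{N+N^3}:\sum_jy_j\le N^2\}$ has a $\big(\rho_2(1-\frac1N)^{-2},\frac{15}N\big)$-decoy.*

**Proof.** Write $\rho=\rho_2$, so that $4\rho^2+2\rho=1$. Let $a$ be the average of the first $N$ coordinates, and let
$$B(y)=a(y)+\frac{\rho}{N^2}\sum_{j>N}y_j .$$
Clearly $\mathrm{OPT}(B)\ge1$.

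Fix $x\in\mathcal P$, and let $J$ index the $N^2$ smallest of its last $N^3$ coordinates. Put
$$b(y)=N^{-2}\sum_{j\in J}y_j,\qquad t(y)=N^{-2}\sum_{j>N,\ j\notin J}y_j .$$
Feasibility of $x$ gives $s=t(x)\le1$ and $b(x)\le1/N$. Let $m=a(x)$, and choose $i\le N$ with $x_i\ge m$. Let $c(y)=\gamma y_i$, where $\gamma\in[0,1]$ is such that $c(x)=\mu=\min\{m,\frac34\}$. Take $G$ and $R$ from Lemma 9 with $\omega=1$ and $\kappa=\rho$. Then $T_xG\le T_xB+15/N$.

The indicator vector $o$ of $([N]\setminus\{i\})\cup J$ has $G(o)=1-\frac1N+R$, and $(1-\frac1N)o\in\mathcal P$. Concavity along $o$ and $G(\mathbf 0)\ge0$ yield
$$\mathrm{OPT}(G)\ge(1-\tfrac1N)^2(1+R).$$
Since $B(x)\le m+\rho s+1/N$, it suffices to show
$$m+\rho s\le\rho(1+R).\tag{4}$$

If $m>\frac34$, then $R\ge\frac94+4\rho$. Thus $\rho(1+R)\ge1+\frac54\rho$, and (4) holds.

If $m\le\frac34$, then multiplying by $1-m$ turns (4) into
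$$\rho\big(1-m+m^2+\rho(1+s)\big)-(1-m)(m+\rho s)\ge0 .$$
The left-hand side is affine in $s\in[0,1]$, so we check the endpoints. At $s=0$ it equals $(1+\rho)(\rho-m(1-m))$, which is positive because $\rho>\frac14$. At $s=1$ it equals $(1+\rho)m^2-m+2\rho^2$. This quadratic is non-negative, since its discriminant is $1-8\rho^2(1+\rho)=0$. ∎

The next polytope is modeled on the hard instances of Vondrák (2013) and Mualem and Feldman (2023).

**Lemma 11.** *The convex hull $\mathcal P\subseteq[0,1]^{2N}$ of $\mathbf 0$ and the points $(e_j,\mathbf 1-e_j)$, $j\in[N]$, has a $(\rho_3,\frac{15}N)$-decoy.*

**Proof.** Let $B(y)=\sum_{i\le N}y_i$, so that $\mathrm{OPT}(B)=1$. Fix $x\in\mathcal P$, and choose $j\le N$ with $x_j\le1/N$. Put $b(y)=y_j$ and $t=B-b$.

Every point of $\mathcal P$ satisfies $y_{N+j}=t(y)$, so $x_{N+j}=s=t(x)\le1$. Let $c(y)=\gamma y_{N+j}$, where $\gamma\in[0,1]$ is such that $c(x)=\mu=\min\{s,\frac34\}$. Lemma 9 with $a=0$, $\omega=0$ and $\kappa=1$ gives a function $G$ with $T_xG\le T_xB+15/N$ and
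$$\mathrm{OPT}(G)\ge G(e_j,\mathbf 1-e_j)=R=\frac{1+s}{1-\mu}.$$
If $s>\frac34$, then $s/R\le\frac18<\rho_3$. Otherwise
$$\frac sR=\frac{s(1-s)}{1+s}=3-(1+s)-\frac2{1+s}\le3-2\sqrt2 .$$
In both cases $B(x)\le s+1/N\le\rho_3\,\mathrm{OPT}(G)+1/N$. ∎

**Theorem 12.** *For every $\varepsilon>0$ there is $r>0$ such that each of the following holds in arbitrarily large dimensions $n$.*

1. *For the cube $[0,1]^n$, every condition of radius $rn$ has ratio at most $\rho_1+\varepsilon$.*
2. *For some cardinality polytope $\{y\in[0,1]^n:\sum_jy_j\le k\}$, every condition of radius $rn$ has ratio at most $\rho_2+\varepsilon$.*
3. *For some polytope containing $\mathbf 0$, every condition of radius $rn$ has ratio at most $\rho_3+\varepsilon$.*

*In particular, these bounds hold for all local conditions.*

**Proof.** Fix $N$ large in Lemmas 8, 10 and 11, and apply Lemma 7. Passing from $\mathcal P$ to $\mathcal P^{(M)}$ preserves cubes, cardinality polytopes, and polytopes containing $\mathbf 0$. The dimension and the radius are both proportional to $M$. ∎

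## 4 Stationary Points in Reduced Feasible Domains

We now show that first-order stationarity attains all three bounds. Throughout, $F\in\mathcal F_n$ need not be smooth, and $o$ is an optimal solution of (1).

### 4.1 A Two-sided Comparison

At a point of the box $[\ell,u]^n$, some coordinates cannot move toward $o$ without leaving the box. The next lemma freezes those coordinates and bounds the loss. For $\ell=0$, this is essentially the comparison point of Chekuri et al. (2014) and Chen et al. (2023). The new case is $\ell>0$.

**Lemma 13.** *Let $0\le\ell<u<1$ and $x\in[\ell,u]^n$. Put $z_i=x_i$ if $x_i=u<o_i$ or $x_i=\ell>o_i$, and put $z_i=o_i$ otherwise. For every $\theta\in[0,1]$,*
$$\theta F(x\vee z)+(1-\theta)F(x\wedge z)\ge\alpha F(o),$$
*where*
$$\alpha=\min\Big\{\theta(1-u)+(1-\theta)\ell,\ \ \frac{(1-\theta)u(1-\ell)}{1-u},\ \ \frac{\theta u^2(1-\ell)}{\ell}\Big\}$$
*and the last term is omitted if $\ell=0$.*

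**Proof.** Write $o=z+p-q$, with $p=(o-z)_+$ and $q=(z-o)_+$. On the support of $p$ we have $x_i=z_i=u$ and $p_i\le1-u$. On the support of $q$ we have $x_i=z_i=\ell$ and $q_i\le\ell$. Define
$$\overline z=z+\frac{(x-z)_+}{u},\qquad\underline z=z-\frac{(z-x)_+}{1-\ell}.$$
If $x_i>z_i$, then $\overline z_i\le z_i+1-z_i/u\le1$. If $x_i<z_i$, then $\underline z_i=(x_i-\ell z_i)/(1-\ell)\ge0$. So $\mathbf 0\le\underline z\le z\le\overline z\le\mathbf 1$. The points $\underline z$, $z$ and $\overline z$ agree on the supports of $p$ and $q$.

Parts 1 and 3 of Lemma 2, with $d=p$ and $\tau=u/(1-u)$, give
$$F(z+p)-F(z)\le F(\underline z+p)-F(\underline z)\le\frac{1-u}{u}F(\underline z).$$
Part 3 with the same $d$ and $\tau$ also gives $F(\overline z+p)\le F(\overline z)/u$.

If $\ell>0$, we use part 1 for the increment $q$, and then part 3 with $d=-q$ and $\tau=(1-\ell)/\ell$. This yields
$$F(o)-F(z+p)\le F(\overline z+p-q)-F(\overline z+p)\le\frac{\ell}{1-\ell}F(\overline z+p)\le\frac{\ell}{u(1-\ell)}F(\overline z).$$
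If $\ell=0$, then $q=\mathbf 0$ and this bound is trivial. Adding the two estimates, we obtain
$$F(o)\le F(z)+\frac{1-u}{u}F(\underline z)+\frac{\ell}{u(1-\ell)}F(\overline z).\tag{5}$$

On the other hand, $x\vee z=(1-u)z+u\overline z$ and $x\wedge z=\ell z+(1-\ell)\underline z$. By part 2 of Lemma 2,
$$\theta F(x\vee z)+(1-\theta)F(x\wedge z)\ge\big[\theta(1-u)+(1-\theta)\ell\big]F(z)+(1-\theta)(1-\ell)F(\underline z)+\theta uF(\overline z).$$
Each coefficient here is at least $\alpha$ times the corresponding coefficient in (5), and $F\ge0$. ∎

### 4.2 The Optimal Domains

**Theorem 14.** *Let $\mathcal P=[0,1]^n$ and $u\in(0,1)$. Every stationary point $x$ in $[u^2,u]^n$ satisfies $F(x)\ge u(1-u^2)\,\mathrm{OPT}(F)$. In particular, every stationary point in $[1/3,1/\sqrt3]^n$ is a $\rho_1$-approximation.*

**Proof.** Take $z$ from Lemma 13 with $\ell=u^2$. If $z_i>x_i$, then $x_i<u$, so stationarity gives $\partial_iF(x)\le0$. If $z_i<x_i$, then $x_i>\ell$, so $\partial_iF(x)\ge0$. The tangent bounds of Lemma 2 now give $F(x\vee z)\le F(x)$ and $F(x\wedge z)\le F(x)$. For $\theta=u$, all three terms defining $\alpha$ equal $u(1-u^2)$. ∎

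**Theorem 15.** *Let $m\in(0,1)$. Over all down-closed $\mathcal P$ and all $F\in\mathcal F_n$, the worst ratio of a stationary point in $\mathcal P\cap[0,m]^n$ is exactly*
$$\min\Big\{\frac{m(1-m)}{1-m+m^2},\ \frac{1-m}2\Big\}.$$
*It is attained by multilinear extensions of directed cut functions on at most three vertices. Its maximum over $m$ is $\rho_2$, at $m=(3-\sqrt5)/2$.*

**Proof.** Let $x$ be stationary, and take $z$ from Lemma 13 with $\ell=0$ and $u=m$. Then $z\le o$, so $z\in\mathcal P$. Also $z_i>x_i$ only if $x_i<m$. A short step from $x$ toward $z$ therefore stays in $\mathcal P\cap[0,m]^n$, and (2) gives
$$F(x\vee z)+F(x\wedge z)\le2F(x).$$
The point $x\wedge z\le x$ also lies in this set, so $F(x\wedge z)\le F(x)$. Hence $F(x)\ge\theta F(x\vee z)+(1-\theta)F(x\wedge z)$ for all $\theta\in[0,\frac12]$.

The two terms defining $\alpha$ are equal at $\theta_0=m/(1-m+m^2)$, and $\alpha=\theta(1-m)$ for $\theta\le\theta_0$. Choosing $\theta=\min\{\theta_0,\frac12\}$ proves the guarantee.

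For tightness of the first term, let $\mathcal P=[0,1]^3$ and
$$F(y)=y_1(1-y_3)+m\,y_3(1-y_2)+\frac{m^2}{1-m}\,y_2(1-y_3).$$
At $x=(m,0,m)$ the gradient is $(1-m,0,0)$, so $x$ is stationary in $[0,m]^3$. We have $F(x)=m$ and $F(1,1,0)=(1-m+m^2)/(1-m)$.

For the second term, let $\mathcal P=\{y\in[0,1]^2:y_1+y_2/m\le1\}$ and
$$F(y)=y_1(1-y_2)+\frac{1-m}{2m}\,y_2(1-y_1).$$
At $x=(0,m)$ the gradient is $\frac{1-m}2(1,\frac1m)$, an outward normal of the tight constraint. So $x$ is stationary, with $F(x)=\frac{1-m}2$, while $F(1,0)=1$.

The two terms cross at $m=(3-\sqrt5)/2$. The first increases up to that point and the second is decreasing, which gives the last claim. ∎

**Theorem 16.** *Let $\mathbf 0\in\mathcal P$ and $\lambda\in(0,1)$. Every stationary point $x$ in $\lambda\mathcal P$ satisfies $F(x)\ge\frac{\lambda(1-\lambda)}{1+\lambda}\mathrm{OPT}(F)$. For $\lambda=\sqrt2-1$ the ratio is $\rho_3$.*

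**Proof.** Let $g=\nabla F(x)$. The tangent bound at $\mathbf 0$ gives $\langle g,x\rangle\le F(x)$. Stationarity gives $\langle g,\lambda o-x\rangle\le0$, and hence
$$\lambda\langle g,o-x\rangle\le(1-\lambda)\langle g,x\rangle\le(1-\lambda)F(x).$$
Since $x\le\lambda\mathbf 1$, the point $\overline o=o+(x-o)_+/\lambda$ lies in the cube, and $x\vee o=(1-\lambda)o+\lambda\overline o$. So $F(x\vee o)\ge(1-\lambda)F(o)$, and (2) gives
$$\langle g,o-x\rangle\ge(1-\lambda)F(o)-2F(x).$$
Together these inequalities yield $\lambda(1-\lambda)F(o)\le(1+\lambda)F(x)$. ∎

Theorem 12 and Theorems 14–16 establish the three exact values in Table 1.

### 4.3 Projected Gradient Ascent

The guarantees are stable, so exact stationarity is not needed.

**Corollary 17.** *Let $\mathcal Q$ be a reduced domain from Theorems 14–16, and let $\alpha$ be its guarantee. Suppose that $\nabla F$ is $L$-Lipschitz. Start from any $x^0\in\mathcal Q$, and let $x^{t+1}$ be the Euclidean projection of $x^t+\nabla F(x^t)/L$ onto $\mathcal Q$. Then for every $K\ge1$,*
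$$F(x^K)\ge\alpha\,\mathrm{OPT}(F)-\sqrt{8nL\,\mathrm{OPT}(F)/K}.$$

**Proof.** Put $d^t=x^{t+1}-x^t$. The projection satisfies
$$\langle\nabla F(x^t)-Ld^t,\ y-x^{t+1}\rangle\le0\qquad(y\in\mathcal Q).\tag{6}$$
Taking $y=x^t$ and using the Lipschitz bound gives $F(x^{t+1})\ge F(x^t)+\frac L2\|d^t\|_2^2$. So the values do not decrease, and some $t<K$ has $\|d^t\|_2^2\le2\,\mathrm{OPT}(F)/(LK)$.

For this $t$, let $\zeta=\nabla F(x^{t+1})-\nabla F(x^t)+Ld^t$. Then $\|\zeta\|_1\le2L\sqrt n\,\|d^t\|_2$. By (6), $x^{t+1}$ is exactly stationary in $\mathcal Q$ for
$$\tilde F(y)=F(y)-\langle\zeta,y\rangle+\|\zeta_+\|_1 .$$
Since $F\le\tilde F\le F+\|\zeta\|_1$, we have $\tilde F\in\mathcal F_n$. Applying the guarantee to $\tilde F$ gives $F(x^K)\ge F(x^{t+1})\ge\alpha\,\mathrm{OPT}(F)-\|\zeta\|_1$. ∎

### 4.4 Discussions

The unconstrained problem is invariant under $y\mapsto\mathbf 1-y$, yet no centered box is optimal. Consider $[\ell,1-\ell]^2$. The function $y_1(1-y_2)$ has maximum $(1-\ell)^2$ there. The function $y_1(1-y_2)+\frac{\ell}{1-\ell}y_2(1-y_1)$ has a critical point of value $\ell$ at $(\ell,1-\ell)$. Both equal $1$ at $(1,0)$. So the ratio of a centered box is at most
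$$\min\{\ell,(1-\ell)^2\}\le\frac{3-\sqrt5}{2}<\rho_1 .$$

Theorem 12 concerns the worst point that a condition accepts. It does not limit an analysis that uses the starting point or the trajectory of an algorithm, or that compares distant candidates. It shows that such information is necessary. For down-closed sets, no ratio above $\rho_2$, including the $0.325$ of simulated annealing (Oveis Gharan and Vondrák, 2011), can be derived solely from the behavior of $F$ near the output.

## 5 Conclusion

The best ratio that local optimality can guarantee in non-monotone DR-submodular maximization is $2/(3\sqrt3)$ on cubes, $(\sqrt5-1)/4$ on down-closed sets, and $3-2\sqrt2$ on convex sets containing the origin. Each is attained by stationarity in a simple reduced domain, and each is strictly below what polynomially many queries achieve.

Two questions remain open. The first is whether, for each individual set $\mathcal P$, some convex reduced domain is as good as the best local condition. The second is the exact ratio of conditions that may inspect $F$ near two points, as does the upper bound on the optimum behind the aided Frank–Wolfe variant of Chen et al. (2023).

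## References

- V. Aggarwal and D. Du. A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072, 2026.
- V. Aggarwal and Y. Lu. Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization. arXiv:2610.00545, 2026.
- A. Bian, K. Y. Levy, A. Krause, and J. M. Buhmann. Continuous DR-submodular maximization: Structure and algorithms. *NeurIPS*, 2017.
- N. Buchbinder and M. Feldman. Constrained submodular maximization via a nonsymmetric technique. *Mathematics of Operations Research*, 44(3), 2019.
- N. Buchbinder and M. Feldman. Constrained submodular maximization via new bounds for DR-submodular functions. *STOC*, 2024.
- C. Chekuri, J. Vondrák, and R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM Journal on Computing*, 43(6), 2014.
- S. Chen, D. Du, W. Yang, D. Xu, and S. Gao. Continuous non-monotone DR-submodular maximization with down-closed convex constraint. arXiv:2307.09616, 2023.
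- S. Chen, Y. Gao, K. Lin, X. Sun, and J. Zhang. The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. arXiv:2612.50790, 2026.
- D. Du, Z. Liu, C. Wu, D. Xu, and Y. Zhou. An improved approximation algorithm for maximizing a DR-submodular function over a convex set. arXiv preprint, 2022.
- U. Feige, V. S. Mirrokni, and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM Journal on Computing*, 40(4), 2011.
- M. Feldman, J. Naor, and R. Schwartz. A unified continuous greedy algorithm for submodular maximization. *FOCS*, 2011.
- H. Hassani, M. Soltanolkotabi, and A. Karbasi. Gradient methods for submodular maximization. *NeurIPS*, 2017.
- L. Mualem and M. Feldman. Resolving the approximability of offline and online non-monotone DR-submodular maximization over general convex sets. *AISTATS*, 2023.
- R. Niazadeh, T. Roughgarden, and J. R. Wang. Optimal algorithms for continuous non-monotone submodular and DR-submodular maximization. *Journal of Machine Learning Research*, 21, 2020.
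- S. Oveis Gharan and J. Vondrák. Submodular maximization by simulated annealing. *SODA*, 2011.
- J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing*, 42(1), 2013.
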